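# The Critical Temperature of the Gibbs Posterior with Ranking Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gibbs posterior based on the pairwise ranking risk is known to perform nearly optimally at every fixed inverse temperature $\psi$ when the ranking rules have low complexity. We ask which temperatures remain safe when nothing is assumed about complexity. If the log-odds of the label has a continuous distribution with maximal density $L$, then risk consistency holds for all priors that charge the nearly optimal rules if and only if $\psi\le 1/(2L)$. We compute the largest expected log partition function up to an additive constant, and the worst-case excess risk up to a constant factor, at every sample size and on both sides of the threshold. In a logistic model with a Gaussian index, priors that guarantee the rate $n^{-1}$ below the threshold have worst-case rate exactly $n^{-5/7}$ at the threshold. The transition to inconsistency occupies a window of width $n^{-2/7}$.

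## 1 Introduction

A Gibbs posterior reweights a prior $\pi$ in favor of parameters with small empirical risk $R_n$:

$$Q(\mathrm d\theta)=\frac{e^{-n\psi R_n(\theta)}\pi(\mathrm d\theta)}{\int e^{-n\psi R_n(\theta')}\pi(\mathrm d\theta')}.\tag{1}$$

Here $\psi>0$ is the inverse temperature. We write $\tilde\theta$ for a draw from $Q$, and $PQ$ for the expectation over both the data and this draw.

Li, Jiang and Tanner (2014) studied (1) for empirical risks that are not sample averages, including the ranking risk of Clémençon, Lugosi and Vayatis (2008). They proved a nearly optimal oracle inequality for linear ranking rules of dimension $o(n/(\log n)^3)$, assuming that $P(Y=1|X)$ has a bounded density. They also pointed out that their results hold for every constant $\psi$. This freedom comes from uniform convergence over the rules. It is natural to ask how much of it survives for an unrestricted prior, and whether the density assumption has anything to do with the answer.

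Earlier work without complexity assumptions is of two kinds. The first gives sufficient conditions. For ranking, Ridgway, Alquier, Chopin and Liang (2014) obtain fast rates for small $\psi$ under a margin assumption; see also Robbiano (2013). For additive risks, the standard hypothesis is an exponential moment bound called the central condition (van Erven et al. 2015, Grünwald and Mehta 2020, Syring and Martin 2023). Mildner (2026) gives sufficient conditions that allow nonadditive risks.

The second kind of work exhibits overfitting in classification. Grünwald and Langford (2007) showed that Bayesian classifiers can be inconsistent. Zhu and Srebro (2025) and Zhu, Ohannessian and Srebro (2026) found the limiting error of related rules when both the prior and the distribution are least favorable. To our knowledge, neither the threshold nor the finite-sample behavior near it has been determined for the ranking risk.

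This paper makes three contributions.

1. We show that the largest expected log partition function, over all priors, equals $n$ times the value of a one-dimensional isotonic regression, with an error of at most $\psi^2/6$.

2. We identify the critical inverse temperature as $\psi_c=1/(2L)$, where $L$ is the maximal density of the log-odds. A single hierarchical prior, which depends on neither $n$, $\psi$ nor the distribution, is consistent exactly when $\psi\le\psi_c$.

3. We give matching nonasymptotic upper and lower bounds on the worst-case excess risk for every distribution with $L<\infty$. These yield the exact rate at $\psi_c$, which depends on the shape of the density at its mode.

We now describe the setting. The data $(X_i,Y_i)$, $i=1,\dots,n$, with $n\ge2$, are iid copies of $(X,Y)$, where $Y\in\{0,1\}$. A further independent copy is denoted $(X',Y')$. Let $\eta(x)=P(Y=1|X=x)$ and $\ell=\log\{\eta/(1-\eta)\}$. *Throughout, we assume that $0<\eta<1$ and that the distribution function $F$ of $\ell(X)$ is continuous.* Let $L\in(0,\infty]$ be the Lipschitz constant of $F$, and put

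$$\psi_c=\frac1{2L}.$$

A parameter $\theta$ indexes a real score $s_\theta(x)$, which is assumed only to be jointly measurable. The empirical ranking risk is

$$R_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\Big\{I\big[(Y_i-Y_j)(s_\theta(X_i)-s_\theta(X_j))<0\big]+\tfrac12I\big[Y_i\ne Y_j,\ s_\theta(X_i)=s_\theta(X_j)\big]\Big\}.\tag{2}$$

Thus a tie counts as half an error. [1] The score $\ell$ is a Bayes rule. Let $\mathcal E_n(\theta)$ be $R_n(\theta)$ minus the empirical risk of $\ell$, and let $\mathcal E(\theta)=\mathrm E\,\mathcal E_n(\theta)$ be the excess risk.

Section 2 derives the general inequalities, and Section 3 applies them to consistency. Section 4 characterizes the worst-case risk, and Section 5 evaluates it near the threshold. Section 6 discusses what remains open. The longer proofs are in the appendix.

## 2 General inequalities for the partition function and the risk

Define the log partition function and a nonstochastic counterpart by

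$$N_\pi(\psi)=\log\int e^{-n\psi\mathcal E_n(\theta)}\pi(\mathrm d\theta),\qquad \bar{\mathcal E}=-\frac1{n\psi}\log\int e^{-n\psi\mathcal E(\theta)}\pi(\mathrm d\theta).$$

The second quantity is the bound $\bar R$ in Proposition 1 of Li et al. (2014), applied to the excess risk with no allowance for stochastic error. It measures how well the prior supports good rules. For any $v>0$,

$$\bar{\mathcal E}\le v+(n\psi)^{-1}\log\{1/\pi(\mathcal E\le v)\}.\tag{3}$$

Let $A(x)=\log(1+e^x)$, and let $\sigma=A'$ be the logistic function. The Kullback–Leibler divergence between Bernoulli laws with log-odds $x$ and $y$ is $\mathrm{kl}(x,y)=A(y)-A(x)-\sigma(x)(y-x)$. Since $\sigma'\le1/4$,

$$\mathrm{kl}(x,y+h)\le \mathrm{kl}(x,y)+\{\sigma(y)-\sigma(x)\}h+h^2/8.\tag{4}$$

Let $q$ be the quantile function of $F$, which is strictly increasing. The variable $U=F(\ell(X))$ is uniform on $(0,1)$, and $\ell(X)=q(U)$ almost surely. Our results are expressed through

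$$\Phi(\psi)=\min_{a\text{ nondecreasing}}\int_0^1\mathrm{kl}\big(q(u),\,a(u)+2\psi u\big)\,\mathrm du.\tag{5}$$

This is the least information cost of spreading out the log-odds until its density is at most $1/(2\psi)$. Lemma 2 in the appendix shows that $\Phi$ is convex and continuously differentiable, and that

$$\Phi(\psi)=0\ \text{ for }\psi\le\psi_c,\qquad 0<\Phi(\psi)\le(\psi-\psi_c)^2/24\ \text{ for }\psi>\psi_c.\tag{6}$$

Suprema over $\pi$ below range over all families of scores and all priors on them.

**Proposition 1.** *For every $n\ge2$ and $\psi>0$,*

$$n\Phi(\psi)\le\sup_\pi\mathrm E\,N_\pi(\psi)\le n\Phi(\psi)+\frac{\psi^2}6.\tag{7}$$

**Proposition 2.** *(Oracle inequality) Suppose $L<\infty$. There is an absolute constant $C$ such that, for every prior, every $n\ge2$ and all $\phi>\psi>0$,*

$$PQ\,\mathcal E(\tilde\theta)\le2\bar{\mathcal E}+C(1+L)\left\{\frac{\psi}{\phi-\psi}\Big(\phi\bar{\mathcal E}+\Phi(\phi)+\frac{\phi^2}{6n}\Big)+\frac1n\right\}.\tag{8}$$

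**Remark 1.** If $\psi<\psi_c$, the choice $\phi=\psi_c$ gives $PQ\,\mathcal E(\tilde\theta)=O(\bar{\mathcal E}+1/n)$ uniformly over priors. Condition R4 of Li et al. (2014) bounds the density of $\eta(X)$ by $\bar f_\eta$. It implies $L\le\bar f_\eta/4$, so every $\psi<2/\bar f_\eta$ qualifies. The constant 2 cannot be increased, because $\psi_c=2/\bar f_\eta$ when $\eta(X)$ is uniform on an interval centered at $1/2$.

**Remark 2.** The central condition, which here would read $\mathrm E\,e^{-n\psi\mathcal E_n(\theta)}\le1$, does not locate the threshold. Let $\ell(X)$ be uniform on $[-b,b]$ with $b\ge1$, so that $\psi_c=b$. Take the score $-\ell$ and an even $n$. With probability at least $(8b)^{-n}$, half of the observations have $\ell\in(-1,0)$ and $Y=1$, and the others have $\ell\in(0,1)$ and $Y=0$. On this event $\mathcal E_n\le-1/2$. The exponential moment therefore grows exponentially once $\psi>2\log(8b)$, which is far below $\psi_c$ for large $b$. The proof below avoids this loss by conditioning on the covariates.

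**Remark 3.** Proposition 1 is an explicit instance of the duality between expected log growth and information projection (see Grünwald, de Heide and Koolen 2024). The link between projections onto mixtures of permutations and isotonic regression is also known (see Blondel et al. 2020). Comparing two temperatures, as in Proposition 2, is a familiar PAC-Bayesian device (Zhang 2006, Catoni 2007).

Both proofs use the variational formula

$$\log\int e^{f}\mathrm d\pi=\sup_\rho\Big\{\int f\,\mathrm d\rho-\mathrm{KL}(\rho\|\pi)\Big\}$$

for bounded $f$, where the supremum is attained at $\mathrm d\rho\propto e^f\mathrm d\pi$.

**Proof of Proposition 1:**

The lower bound is Lemma 4 in the appendix with $\phi=\psi$. We prove the upper bound.

Let $k(s,s')=I(s>s')+\frac12I(s=s')$ and $k_\theta(x,x')=k(s_\theta(x),s_\theta(x'))$, and define $k_\ell$ in the same way. Then $\mathcal E_n(\theta)$ is the U-statistic with the symmetric kernel

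$$g_\theta=(Y-Y')(k_\ell-k_\theta)(X,X').$$

Introduce the normalized ranks $\hat v_i=(n-1)^{-1}\sum_{j\ne i}k_\theta(X_i,X_j)$ and $\hat u_i=(n-1)^{-1}\sum_{j\ne i}I(U_j<U_i)$. Since $k_\ell-k_\theta$ is antisymmetric, we have the Mann–Whitney identity

$$-n\mathcal E_n(\theta)=2\sum_iY_i(\hat v_i-\hat u_i).\tag{9}$$

Let $a$ attain (5), put $a_i=a(U_i)$, and define artificial log-odds $\hat m_i=a_i+2\psi\hat u_i$. These depend on the covariates but not on $\theta$. Given the covariates, let $\hat{\mathrm E}$ denote expectation over independent labels with log-odds $\hat m_i$. By (9),

$$\log\hat{\mathrm E}\,e^{-n\psi\mathcal E_n(\theta)}=\sum_iA(a_i+2\psi\hat v_i)-\sum_iA(a_i+2\psi\hat u_i)\le0.\tag{10}$$

To see the inequality, note that $(a_i)$ and $(\hat u_i)$ are similarly ordered. Convexity gives $A(x+y')+A(x'+y)\le A(x+y)+A(x'+y')$ whenever $x\le x'$ and $y\le y'$. Successive exchanges then prove (10) when $\hat v$ is a permutation of $\hat u$. In general $\hat v$ is an average of such permutations, obtained by breaking ties at random, and the first sum in (10) is convex in $\hat v$.

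Let $\Lambda$ be the log likelihood ratio of the true conditional law of the labels to the artificial one. Exponentiating (10) and integrating over $\pi$ and the covariates gives

$$\mathrm E\,e^{N_\pi(\psi)-\Lambda}\le1.\tag{11}$$

By Jensen's inequality, $\mathrm EN_\pi(\psi)\le\mathrm E\Lambda=n\,\mathrm E\,\mathrm{kl}(q(U_1),\hat m_1)$. Given $U_1$, the variable $(n-1)\hat u_1$ is binomial with parameters $n-1$ and $U_1$. Hence $\mathrm E(\hat u_1|U_1)=U_1$ and $\mathrm E(\hat u_1-U_1)^2=1/\{6(n-1)\}$. Applying (4) with $h=2\psi(\hat u_1-U_1)$ yields

$$\mathrm E\Lambda\le n\Phi(\psi)+\frac{n\psi^2}{12(n-1)}\le n\Phi(\psi)+\frac{\psi^2}6.\qquad\blacksquare$$

**Proof of Proposition 2:**

Put $z=PQ\,\mathcal E_n(\tilde\theta)$ and $\kappa=n^{-1}\mathrm E\,\mathrm{KL}(Q\|\pi)$. The variational formula with $\mathrm d\rho\propto e^{-n\psi\mathcal E}\mathrm d\pi$ gives $\mathrm EN_\pi(\psi)\ge-n\psi\bar{\mathcal E}$. Using the formula with $\rho=Q$ at both temperatures, together with (7), we obtain

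$$\psi z+\kappa=-\frac{\mathrm EN_\pi(\psi)}n\le\psi\bar{\mathcal E},\qquad-\phi z-\kappa\le\frac{\mathrm EN_\pi(\phi)}n\le\Phi(\phi)+\frac{\phi^2}{6n}.$$

The first relation gives $z\le\bar{\mathcal E}$. Adding $\phi$ times the first to $\psi$ times the second gives

$$\kappa\le\frac\psi{\phi-\psi}\Big(\phi\bar{\mathcal E}+\Phi(\phi)+\frac{\phi^2}{6n}\Big).$$

Lemma 1(ii) and the variational formula give $\tau\{\frac12PQ\,\mathcal E(\tilde\theta)-z\}\le\kappa+n^{-1}\log C_0$, where $\tau=c_0/(1+L)$. These three bounds imply (8). ■

## 3 Example: Consistency with a random histogram prior

We now show that one fixed prior displays the threshold. For $X\in[0,1]^d$, let $\pi_0$ be the following prior on step functions.

- Draw $r$, $r'$ and $K$ independently, each equal to $j\ge1$ with probability $2^{-j}$.
- For each *coarse* dyadic cube of side $2^{-r}$, independently draw a probability vector on $\{1,\dots,K\}$ from the uniform distribution on the simplex.
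- Give each *fine* dyadic cube of side $2^{-r-r'}$ an independent score, drawn from the probability vector of the coarse cube that contains it.

Call a prior *well supported* if $\pi(\mathcal E\le\delta)>0$ for every $\delta>0$.

**Theorem 1.**

*(i) If $0<\psi\le\psi_c$, then $PQ\,\mathcal E(\tilde\theta)\to0$ for every well supported prior.*

*(ii) Suppose that $X$ has a bounded density on $[0,1]^d$, and that $\pi\ge c\pi_0$ for some $c>0$. Then $\pi$ is well supported, and for every $\psi>0$ we have $N_\pi(\psi)/n\to\Phi(\psi)$ almost surely.*

*(iii) Under the conditions of (ii), if $\psi>\psi_c$, there is $\delta>0$ such that $Q(\mathcal E\le\delta)\to0$ exponentially fast, almost surely.*

**Remark 4.** Part (iii) applies even if $\pi$ gives probability $0.99$ to the Bayes rule itself. It also applies at every $\psi>0$ when $L=\infty$. In this setting, a bounded density of the log-odds is therefore necessary and sufficient for some fixed temperature to work with all well supported priors.

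**Remark 5.** A step function is a linear rule in indicator variables. The proof of inconsistency uses only histograms with $O(n\log n)$ cells. This exceeds the dimension allowed by Li et al. (2014) by only a logarithmic factor.

## 4 General two-sided inequalities for the worst-case risk

Fix the distribution of $(X,Y)$, and consider the worst excess risk among priors of a given quality:

$$\mathfrak R_n(\psi,t)=\sup\big\{PQ\,\mathcal E(\tilde\theta):\ \pi\text{ satisfies }\bar{\mathcal E}\le t\big\}.$$

Let $t_0=\mathrm E|\eta(X)-\eta(X')|$, which is the largest possible excess risk. Define

$$M(\psi,t)=\inf_{\psi<\phi\le2\psi}\frac{\psi t+\Phi(\phi)}{\phi-\psi}.\tag{12}$$

**Theorem 2.** *For each $B\ge1$ there are constants $0<c<C<\infty$, depending only on $B$, with the following property. For every distribution with $L\le B$, every $\psi\in[1/B,B]$, every $n\ge2$ and every $t\in[1/n,t_0]$,*

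$$c\,M(\psi,t)\le\mathfrak R_n(\psi,t)\le C\,M(\psi,t).$$

**Remark 6.** Thus (8), optimized over $\phi$, is sharp up to a constant for each individual distribution. There are no logarithmic factors, and the constants do not deteriorate as $\psi$ crosses $\psi_c$.

**Remark 7.** By (6), $M(\psi_c,t)=O(\sqrt t)$ whenever $L<\infty$. The exact order depends on how quickly $\Phi$ leaves zero, which we examine next.

## 5 Example: Critical rates for log-odds with a single highest mode

In this section $\asymp$ denotes equality up to positive factors that depend only on $F$.

**Theorem 3.** *Suppose that $F$ has a continuous density $f$ with maximum $L=f(x_0)$, and that the following conditions hold.*

*(F1) For some $\alpha>0$, $L-f(x)\asymp|x-x_0|^\alpha$ in a neighborhood of $x_0$.*

*(F2) $\sup_{|x-x_0|>\delta}f(x)<L$ for every $\delta>0$.*

*Write $\varepsilon=\psi-\psi_c$ and $\omega=t^{\alpha/(2\alpha+3)}$. Then, uniformly in $n\ge2$, $t\in[1/n,t_0]$ and $|\varepsilon|\le\psi_c/2$,*

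$$\mathfrak R_n(\psi,t)\asymp\begin{cases}t/|\varepsilon|,&\varepsilon\le-\omega,\\[2pt] t^{(\alpha+3)/(2\alpha+3)},&|\varepsilon|\le\omega,\\[2pt] \varepsilon^{1+3/\alpha},&\varepsilon\ge\omega.\end{cases}$$

**Remark 8.** In a logistic regression whose index is normal with standard deviation $\varsigma$, we have $\psi_c\approx1.253\,\varsigma$ and $\alpha=2$. If $\eta(X)$ is uniform on $(0,1)$, then $\psi_c=2$ and again $\alpha=2$. In both cases,

$$\mathfrak R_n(\psi,1/n)\asymp\begin{cases}1/\{n(\psi_c-\psi)\},&\psi\le\psi_c-n^{-2/7},\\[2pt] n^{-5/7},&|\psi-\psi_c|\le n^{-2/7},\\[2pt] (\psi-\psi_c)^{5/2},&\psi\ge\psi_c+n^{-2/7}.\end{cases}$$

For large $n$, the priors that attain the lower bound at $\psi_c$ give the Bayes rule the fixed probability $e^{-\psi_c}$. By Remark 1, the same priors achieve $O(1/n)$ at every fixed $\psi<\psi_c$. The slower rate is caused by the temperature alone.

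## 6 Discussion

We have determined when the ranking Gibbs posterior is consistent without a restriction on complexity, and how its worst-case risk changes across the threshold. Several questions remain.

1. The prior in Theorem 1 is fixed, whereas the least favorable priors in Theorems 2 and 3 depend on $n$, $\psi$, $t$ and the distribution. We do not know the critical rates of particular priors such as $\pi_0$.

2. The threshold depends on the unknown distribution. It is small when the log-odds are concentrated, as happens when the signal is weak. Inequality (8) suggests aiming at a fixed fraction of $\psi_c$, but we have not analyzed an estimated temperature.

3. The identity (9) uses binary labels, and our arguments use the continuity of $F$. Real-valued responses and log-odds with atoms are not covered.

## Notes

[1] For scores without ties, (2) is the ranking risk of Li et al. (2014). Some charge for ties is needed when all scores are allowed, since otherwise a constant score would have zero risk.

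## References

[1] Arcones, M. A. & E. Giné (1993). Limit theorems for U-processes. *The Annals of Probability* 21, 1494-1542.

[2] Blondel, M., O. Teboul, Q. Berthet & J. Djolonga (2020). Fast differentiable sorting and ranking. *Proceedings of the 37th International Conference on Machine Learning*.

[3] Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. Lecture Notes-Monograph Series 56, IMS.

[4] Clémençon, S., G. Lugosi & N. Vayatis (2008). Ranking and empirical minimization of U-statistics. *The Annals of Statistics* 36, 844-874.

[5] Grünwald, P., R. de Heide & W. Koolen (2024). Safe testing. *Journal of the Royal Statistical Society, Series B* 86, 1091-1128.

[6] Grünwald, P. & J. Langford (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning* 66, 119-149.

[7] Grünwald, P. & N. Mehta (2020). Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *Journal of Machine Learning Research* 21(56), 1-80.

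[8] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13-30.

[9] Li, C., W. Jiang & M. A. Tanner (2014). General inequalities for Gibbs posterior with nonadditive empirical risk. *Econometric Theory* 30, 1247-1271.

[10] Mildner, T. (2026). Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.

[11] Ridgway, J., P. Alquier, N. Chopin & F. Liang (2014). PAC-Bayesian AUC classification and scoring. *Advances in Neural Information Processing Systems* 27.

[12] Robbiano, S. (2013). Upper bounds and aggregation in bipartite ranking. *Electronic Journal of Statistics* 7, 1249-1271.

[13] Shaked, M. & J. G. Shanthikumar (2007). *Stochastic Orders*. Springer, New York.

[14] Strassen, V. (1965). The existence of probability measures with given marginals. *The Annals of Mathematical Statistics* 36, 423-439.

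[15] Syring, N. & R. Martin (2023). Gibbs posterior concentration rates under sub-exponential type losses. *Bernoulli* 29, 1080-1108.

[16] van Erven, T., P. Grünwald, N. Mehta, M. Reid & R. Williamson (2015). Fast rates in statistical and online learning. *Journal of Machine Learning Research* 16, 1793-1861.

[17] Zhu, X., M. I. Ohannessian & N. Srebro (2026). Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644.

[18] Zhu, X. & N. Srebro (2025). Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110.

## Appendix

We first prove four lemmas and then Theorems 1–3. The letters $c$ and $C$ denote positive constants that may change from line to line. Since $|(\log\sigma')'|\le1$, we have $e^{-|h|}\le\sigma'(x+h)/\sigma'(x)\le e^{|h|}$. Consequently,

$$\tfrac12e^{-b}\sigma'(x)(x-y)^2\le\mathrm{kl}(x,y)\le\tfrac12e^{b}\sigma'(x)(x-y)^2\qquad\text{if }|x-y|\le b.\tag{A.1}$$

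Let $v_\theta(x)=\mathrm E\,k_\theta(x,X')$ be the population rank, and abbreviate $\eta=\eta(X)$ and $\eta'=\eta(X')$. Taking the expectation of $g_\theta$ gives

$$\mathcal E(\theta)=\mathrm E\big[|\eta-\eta'|\,|k_\ell-k_\theta|(X,X')\big]=2\,\mathrm E\big[\eta\,\{U-v_\theta(X)\}\big].\tag{A.2}$$

The first lemma sharpens the variance bound behind Corollary 8 of Clémençon et al. (2008).

**Lemma 1.** *Suppose $L<\infty$. For every score:*

*(i) $\mathrm E[\eta(1-\eta)\{U-v_\theta(X)\}^2]\le(8L+2)\,\mathcal E(\theta)$;*

*(ii) $\mathrm E\exp[n\tau\{\mathcal E(\theta)/2-\mathcal E_n(\theta)\}]\le C_0$, where $\tau=c_0/(1+L)$ and $c_0,C_0>0$ are absolute constants.*

**Proof of Lemma 1:**

For (i), fix $x$ and put

$$w=\mathrm E|k_\ell-k_\theta|(x,X'),\qquad\xi(x)=\mathrm E\big[|\eta(x)-\eta'|\,|k_\ell-k_\theta|(x,X')\big].$$

The event $|\ell(X')-\ell(x)|\le w/(4L)$ has probability at most $w/2$. Outside this event,

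$$|\eta(x)-\eta'|\ge\sigma'(\ell(x))\big(1-e^{-w/(4L)}\big)\ge\sigma'(\ell(x))\frac w{4L+1}.$$

Hence $\xi(x)\ge\sigma'(\ell(x))w^2/(8L+2)$. Now use $\sigma'(\ell)=\eta(1-\eta)$, $w\ge|F(\ell(x))-v_\theta(x)|$ and $\mathrm E\,\xi(X)=\mathcal E(\theta)$.

For (ii), the projection of the kernel is

$$h=\mathrm E(g_\theta|X,Y)=(Y-\eta)\{U-v_\theta(X)\}+\xi(X).$$

Since $0\le\xi\le1$, part (i) gives $\mathrm Eh^2\le(8L+3)\mathcal E$. Hoeffding's decomposition reads

$$\mathcal E_n-\mathcal E=\frac2n\sum_i(h_i-\mathcal E)+W_n,$$

where $W_n$ is a completely degenerate U-statistic of order two whose kernel is bounded by 4. Such a statistic satisfies $P(n|W_n|>x)\le Ce^{-cx}$ for all $x>0$, with absolute constants (Arcones and Giné 1993, Proposition 2.3). Thus $\mathrm Ee^{2n\tau|W_n|}\le C_0^2$ when $c_0$ is small.

We have $|h-\mathcal E|\le2$, and $e^x\le1+x+x^2$ for $|x|\le1$. So for $\tau\le1/8$,

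$$\mathrm Ee^{-4\tau(h-\mathcal E)}\le\exp\{16\tau^2(8L+3)\mathcal E\}.$$

By the Cauchy–Schwarz inequality, $\mathrm Ee^{n\tau(\mathcal E-\mathcal E_n)}\le C_0\exp\{8n\tau^2(8L+3)\mathcal E\}$. Taking $c_0\le1/128$ completes the proof. ■

The next lemma constructs a noisy version $S$ of the Bayes rank $U$, on which all the lower bounds rest. We write $H(\cdot|\cdot)$ for conditional Shannon entropy.

**Lemma 2.** *Let $\psi>0$.*

*(i) The minimum in (5) is attained by some $a$ with $q-2\psi\le a\le q$. The function $\Phi$ is convex and continuously differentiable on $(0,\infty)$, and (6) holds.*

*(ii) A uniform random variable $S$ on $(0,1)$ can be defined jointly with $(X,Y)$ so that $Y$ is independent of $X$ given $S$, and*

$$2\,\mathrm E[Y(S-U)]=\Phi'(\psi),\qquad H(Y|X)-H(Y|S)=\psi\Phi'(\psi)-\Phi(\psi).\tag{A.3}$$

*(iii) The number $\mathcal E^\circ(\psi)=2\,\mathrm E[\eta\,(U-S)]$ is nonnegative. If $L<\infty$, then $\Phi'(\psi)\le4\psi e^{2\psi}(8L+2)\,\mathcal E^\circ(\psi)$.*

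**Proof of Lemma 2:**

For (i), clipping $a$ to $[q-2\psi,q]$ preserves monotonicity and moves $a(u)$ toward the pointwise minimizer $q(u)-2\psi u$. After clipping, the integrand is at most $\psi^2/2$. Helly's selection theorem and bounded convergence therefore give a minimizer $a$. Write

$$m(u)=a(u)+2\psi u,\qquad\mu=\sigma\circ m,\qquad\bar\eta=\sigma\circ q.$$

The integral in (5) is jointly convex in $(a,\psi)$, so $\Phi$ is convex. Keeping $a$ fixed and using (4), we find that for small $h$ of either sign,

$$\Phi(\psi+h)\le\Phi(\psi)+2h\int_0^1(\mu-\bar\eta)u\,\mathrm du+h^2/6.$$

Hence the only subgradient at $\psi$ is

$$\Phi'(\psi)=2\int_0^1(\mu-\bar\eta)u\,\mathrm du.\tag{A.4}$$

A differentiable convex function is continuously differentiable.

Since the minimum is attained and $q$ is left continuous, $\Phi(\psi)=0$ exactly when $q(u)-2\psi u$ is nondecreasing. This is equivalent to $L\le1/(2\psi)$. For $\psi>\psi_c$, use the candidate $q(u)-2\psi_cu-(\psi-\psi_c)$ in (5). Together with (4), it gives the upper bound in (6).

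For (ii), we use two perturbations of the minimizer. Adding a small positive multiple of the indicator of $(u,1)$ gives

$$\int_u^1(\mu-\bar\eta)\ge0\qquad(0<u<1).\tag{A.5}$$

For bounded Lipschitz $\zeta$, the function $a+h\,\zeta\circ a$ is nondecreasing for small $h$ of either sign. This gives

$$\mathrm E[\mu(U)-\bar\eta(U)\mid a(U)]=0.\tag{A.6}$$

Call a level set of $a$ with positive length a *block*. The blocks are countably many intervals. Outside them $a$ is injective, so $\mu=\bar\eta$ almost everywhere there by (A.6).

Let $\mathcal I$ be a block. By (A.6), $\mu-\bar\eta$ has integral zero over $\mathcal I$, and also over the set of points to the right of $\mathcal I$. By (A.5), its integral over $\mathcal I\cap(u,1)$ is then nonnegative for all $u\in\mathcal I$. Both $\mu$ and $\bar\eta$ are strictly increasing, so these are the integrated-quantile conditions for the convex order (Shaked and Shanthikumar 2007, Section 3.A). That is, given $U\in\mathcal I$, the law of $\bar\eta(U)$ is smaller in convex order than the law of $\mu(U)$.

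Strassen's (1965) theorem states that a mean-preserving Markov kernel then carries the first law to the second. When $U\in\mathcal I$, apply this kernel to $\bar\eta(U)$, and define $S\in\mathcal I$ by requiring the result to equal $\mu(S)$. Outside the blocks put $S=U$. Then $S$ is uniform, $a(S)=a(U)$, and $\mathrm E[\mu(S)|X]=\eta(X)$.

Given $(X,S)$, draw $Y$ from the Bernoulli law with mean $\mu(S)$. The pair $(X,Y)$ then has its original distribution, and the first identity in (A.3) is (A.4).

For the second identity, write $p_x(y)=e^{xy-A(x)}$. Then

$$H(Y|X)-H(Y|S)=\mathrm E\log\frac{p_{m(S)}(Y)}{p_{q(U)}(Y)}=\mathrm E\log\frac{p_{m(S)}(Y)}{p_{m(U)}(Y)}-\Phi(\psi).$$

We have $m(S)-m(U)=2\psi(S-U)$. The variable $A(m(S))-A(m(U))$ is bounded, vanishes outside the blocks, and has mean zero on each block. The last expectation is therefore $2\psi\,\mathrm E[Y(S-U)]=\psi\Phi'(\psi)$.

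For (iii), consider the auxiliary ranking problem with covariate $(X,S)$ and regression function $\eta(X)$. It has the same $F$, and the score $S$ is its own population rank. By (A.2), $\mathcal E^\circ(\psi)$ is the excess risk of this score, so it is nonnegative. Therefore

$$\Phi'(\psi)\le\Phi'(\psi)+\mathcal E^\circ(\psi)=2\,\mathrm E[\{\mu(S)-\bar\eta(U)\}(S-U)]=2\,\mathrm E\,\mathrm{Cov}(\mu(S),S\mid U).$$

On the block containing $U$, the function $m$ has slope $2\psi$ and stays within $2\psi$ of $q(U)$. So $\mu$ is Lipschitz there with constant $2\psi e^{2\psi}\sigma'(q(U))$. It follows that

$$\Phi'(\psi)\le4\psi e^{2\psi}\,\mathrm E[\eta(1-\eta)(S-U)^2].$$

Apply Lemma 1(i) to the auxiliary problem. ■

The next two lemmas concern priors with many independent coordinates. The idea of letting independent poor rules compete with one good rule goes back to Grünwald and Langford (2007).

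**Lemma 3.** *Let $J=J(X)$ take values in $\{1,\dots,p\}$, and put $\chi=P(J(X)=J(X'))$. Consider the scores $s_\theta(x)=\theta_{J(x)}$ with a product prior $\nu=\bigotimes_j\nu_j$. Let $T$ be a real random variable defined jointly with $(X,Y)$, let $T'$ be an independent copy, and let $\rho_{j,y}$ be the law of $T$ given $J=j$ and $Y=y$. Then*

$$\frac1n\mathrm EN_\nu(\psi)\ge2\psi\,\mathrm E[Y\{k(T,T')-U\}]-\mathrm E\,\mathrm{KL}(\rho_{J,Y}\|\nu_J)-\psi n\chi.$$

**Proof of Lemma 3:**

Given the data, draw $T_i\sim\rho_{J_i,Y_i}$ independently. For an occupied cell $j$, set $\theta_j=T_i$, where $i$ is the first observation in that cell. For an empty cell, draw $\theta_j$ from $\nu_j$. The conditional law $\rho$ of $\theta$ satisfies

$$\mathrm{KL}(\rho\|\nu)\le\sum_i\mathrm{KL}(\rho_{J_i,Y_i}\|\nu_{J_i}).$$

The pairs $(T_i,Y_i)$ are iid copies of $(T,Y)$. The expected number of indices with $s_\theta(X_i)\ne T_i$ is at most $n^2\chi/2$. Changing the score of one observation changes $\sum_iY_i\hat v_i$ by at most 1. Hence

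$$\mathrm E\sum_iY_i\hat v_i\ge n\,\mathrm E[Yk(T,T')]-n^2\chi/2.$$

Also $\mathrm E\sum_iY_i\hat u_i=n\,\mathrm E[YU]$. The result follows from (9) and the variational formula. ■

**Lemma 4.** *For all $\psi,\phi,\delta>0$ and $n\ge2$, there is a prior $\nu$ concentrated on $\{\mathcal E\ge\mathcal E^\circ(\phi)/2\}$ such that*

$$\mathrm EN_\nu(\psi)\ge n\{\Phi(\phi)-(\phi-\psi)\Phi'(\phi)\}-\delta.$$

**Proof of Lemma 4:**

Take $S$ from Lemma 2 at the inverse temperature $\phi$. Apply Lemma 3 with $T=S$, $J=\lceil pU\rceil$, and $\nu_j$ the law of $S$ given $J=j$. Keep $n$ fixed and let $p\to\infty$ through powers of 2.

We have $\chi=1/p$ and $\mathrm E[Yk(S,S')]=\mathrm E[YS]$. The divergence term is the mutual information of $S$ and $Y$ given $J$, which equals $H(Y|J)-H(Y|S)$. Since $\mathrm E(\eta|J)\to\eta$ by martingale convergence, it tends to $H(Y|X)-H(Y|S)$. By (A.3),

$$\liminf_{p\to\infty}n^{-1}\mathrm EN_\nu(\psi)\ge\psi\Phi'(\phi)-\{\phi\Phi'(\phi)-\Phi(\phi)\}.$$

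It remains to restrict the support. We have $\int v_\theta(X)\,\nu(\mathrm d\theta)=\mathrm E(S|J)$, because a tie within a cell contributes $1/2$, as would two independent draws from $\nu_J$. By (A.2), the prior mean of $\mathcal E(\theta)$ is $2\,\mathrm E[\eta U]-2\,\mathrm E[\mathrm E(\eta|J)S]$, which tends to $\mathcal E^\circ(\phi)$.

Changing one coordinate changes $\mathcal E(\theta)$ by at most $2/p$. Its prior variance is therefore $O(1/p)$ by the Efron–Stein inequality, and $\nu(\mathcal E\ge\mathcal E^\circ(\phi)/2)\to1$. Since $|\mathcal E_n|\le1$ and $n$ is fixed, conditioning $\nu$ on this set changes $N_\nu(\psi)$ by $o(1)$, uniformly in the data. ■

**Proof of Theorem 1:**

For (i), we have $L<\infty$, and $\bar{\mathcal E}\to0$ by (3). For $\phi>\psi$, (6) gives $\Phi(\phi)\le(\phi-\psi)^2/24$. Proposition 2 then yields $\limsup_nPQ\,\mathcal E(\tilde\theta)\le C(1+L)\psi(\phi-\psi)$. Let $\phi\downarrow\psi$.

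For (ii), (A.2) implies that any score $s$ has excess risk at most $2\,\mathrm E|\eta(X)-s(X)|$. Dyadic step functions make this arbitrarily small, and the ranking induced by each of them has positive probability under $\pi_0$. So $\pi$ is well supported.

To bound $N_\pi(\psi)$ from below, fix $r$, $K$ and $\delta\in(0,1)$. Take $S$ from Lemma 2, put $T=\lceil KS\rceil$, and let $J_0$ be the coarse cube containing $X$. Consider the event that the probability vector of every coarse cube is, entry by entry, at least $1-\delta$ times the conditional law of $T$ on that cube. Given $r$ and $K$, this event has a positive prior probability that does not depend on $n$.

Take the least $r'$ that gives at least $n\log n$ fine cubes, and let $J$ be the fine cube containing $X$. Then $n\chi\to0$, because $X$ has a bounded density. The hyperparameters so described have prior probability at least $cn^{-2}$.

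Given such hyperparameters, $\pi_0$ is a product prior $\nu$ as in Lemma 3. Moreover,

$$\mathrm E[Yk(T,T')]\ge\mathrm E[YS]-\frac1K,\qquad\mathrm E\,\mathrm{KL}(\rho_{J,Y}\|\nu_J)\le H(T|J_0)-H(T|X,Y)-\log(1-\delta).$$

Restrict the integral defining $N_\pi$ to these hyperparameters, and apply Jensen's inequality and Lemma 3. This gives

$$\liminf_nn^{-1}\mathrm EN_\pi(\psi)\ge\psi\Phi'(\psi)-\frac{2\psi}K-\{H(T|J_0)-H(T|X,Y)\}+\log(1-\delta).$$

As $r\to\infty$, the term in braces tends to the mutual information of $T$ and $Y$ given $X$. Since $T$ is a function of $S$, this is at most $H(Y|X)-H(Y|S)$. Next let $K\to\infty$ and $\delta\to0$, and use (A.3). Together with Proposition 1, we obtain $\mathrm EN_\pi(\psi)/n\to\Phi(\psi)$.

Changing one observation changes $N_\pi(\psi)$ by at most $4\psi$. The bounded differences inequality and the Borel–Cantelli lemma give almost sure convergence.

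For (iii), we have $\Phi(\psi)>0$. Hoeffding (1963) represents $\mathcal E_n$ as an average of means of $\lfloor n/2\rfloor$ independent copies of $g_\theta$. Since $|g_\theta|\le1$ and $n/\lfloor n/2\rfloor\le3$, Jensen's inequality gives

$$\mathrm Ee^{-n\psi\mathcal E_n(\theta)}\le\exp\big(ne^{3\psi}\,\mathrm E|g_\theta|\big).$$

If $\mathcal E(\theta)\le\delta$, then (A.2) gives $\mathrm E|g_\theta|\le P(|\eta-\eta'|\le\sqrt\delta)+\sqrt\delta$. This bound tends to zero with $\delta$ because $F$ is continuous. So for small $\delta$,

$$\mathrm E\int_{\{\mathcal E\le\delta\}}e^{-n\psi\mathcal E_n}\,\mathrm d\pi\le e^{n\Phi(\psi)/4}.$$

By Markov's inequality and the Borel–Cantelli lemma, the integral is almost surely at most $e^{n\Phi(\psi)/2}$ for all large $n$. Divide by $e^{N_\pi(\psi)}$ and use (ii). ■

For Theorem 2 we must turn a lower bound on $\mathrm EN_\nu$ into an event of probability bounded away from zero, even when $n\Phi$ is of order one. The following lemma allows this.

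**Lemma 5.** *For $0<\phi\le2B$ and every prior $\nu$, we have $\|N_\nu(\phi)_+\|_2\le C\{1+n\Phi(\phi)\}$. Here $\|\cdot\|_2$ is the $L_2$ norm over the data, and $C$ depends only on $B$.*

**Proof of Lemma 5:**

Use the notation of the proof of Proposition 1 at the inverse temperature $\phi$, with $a$ as in Lemma 2(i). By (11), $P(N_\nu(\phi)-\Lambda>x)\le e^{-x}$. It therefore suffices to bound $\|\Lambda\|_2$. Write $\ell_i=\ell(X_i)$ and

$$\Lambda=\Lambda_0+\sum_i\{Y_i-\sigma(\ell_i)\}(\ell_i-\hat m_i),\qquad\Lambda_0=\sum_i\mathrm{kl}(\ell_i,\hat m_i).$$

Both $\hat m_i$ and $m_i=a_i+2\phi U_i$ lie within $2\phi$ of $\ell_i$. By (A.1), the variance of $\Lambda$ given the covariates is at most $C\Lambda_0$. Thus $\mathrm E\Lambda^2\le\mathrm E\Lambda_0^2+C\,\mathrm E\Lambda_0$. By (A.1) again,

$$\Lambda_0\le C\sum_i\mathrm{kl}(\ell_i,m_i)+C\sum_i(\hat u_i-U_i)^2.$$

The first sum has bounded nonnegative iid terms with mean $\Phi(\phi)$, so its norm is at most $C\{1+n\Phi(\phi)\}$. The second has norm at most $n\{\mathrm E(\hat u_1-U_1)^4\}^{1/2}\le C$, by the fourth central moment of the binomial distribution. ■

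**Proof of Theorem 2:**

All constants in this proof depend only on $B$. Write $M=M(\psi,t)$, and note that $M\ge t\ge1/n$. The upper bound follows by minimizing (8) over $\phi\in(\psi,2\psi]$. For the lower bound we distinguish two cases.

*Case 1: $\Phi'(2\psi)<M/4$.* By convexity and $\Phi(0+)=0$,

$$M\le t+\Phi(2\psi)/\psi\le t+2\Phi'(2\psi)\le t+M/2,$$

so $M\le2t$. Consider the score that reverses the Bayes order on $\{U\le r\}$ and preserves all other comparisons. Its excess risk is $\mathrm E[|\eta-\eta'|\,I(U\le r,U'\le r)]$, which increases continuously from 0 to $t_0$ as $r$ goes from 0 to 1. Choose $r$ so that it equals $t$. The point mass at this score shows that $\mathfrak R_n(\psi,t)\ge t\ge M/2$.

*Case 2: $\Phi'(2\psi)\ge M/4$.* Let $\phi$ be the least point of $[\psi,2\psi]$ with $\Phi'(\phi)\ge M/4$. Either $\phi=\psi$ or $\Phi'(\phi)=M/4$. In both situations, (12) gives

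$$(\phi-\psi)\Phi'(\phi)\le\tfrac14\{\psi t+\Phi(\phi)\}.\tag{A.7}$$

Take $\nu$ from Lemma 4 with $\delta=1$. Let $\pi$ give probability $e^{-n\psi t}$ to the score $\ell$ and distribute the remainder according to $\nu$. Then $\bar{\mathcal E}\le t$. Put

$$\Delta=n\{\psi t+\Phi(\phi)\},\qquad\Gamma=N_\nu(\psi)+n\psi t+2.$$

Lemma 4 and (A.7) give $\mathrm E\Gamma\ge1+3\Delta/4$. Jensen's inequality gives $N_\nu(\psi)\le(\psi/\phi)N_\nu(\phi)$, so Lemma 5 gives $\|\Gamma_+\|_2\le C(1+\Delta)$. By the Cauchy–Schwarz inequality,

$$P(\Gamma>0)\ge\frac{(\mathrm E\Gamma_+)^2}{\mathrm E\Gamma_+^2}\ge c.$$

The posterior odds of the component $\nu$ against the score $\ell$ equal $(1-e^{-n\psi t})e^{\Gamma-2}$. On $\{\Gamma>0\}$ they are at least $(1-e^{-1/B})e^{-2}$. Since $\nu$ is concentrated on $\{\mathcal E\ge\mathcal E^\circ(\phi)/2\}$, we conclude from Lemma 2(iii) that

$$PQ\,\mathcal E(\tilde\theta)\ge c\,\mathcal E^\circ(\phi)\ge c\,\Phi'(\phi)\ge cM.\qquad\blacksquare$$

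**Proof of Theorem 3:**

Put $\gamma=2+3/\alpha$. We first show that

$$\Phi(\psi_c+h)\asymp h^\gamma\qquad(0<h\le2\psi_c).\tag{A.8}$$

Since $\Phi$ is continuous and positive above $\psi_c$, it suffices to treat small $h$. Let $u_0=F(x_0)$ and $G(u)=q(u)-2(\psi_c+h)u$. Near $u_0$ the function $q$ is continuously differentiable, and (F1) gives

$$G'(u)=\Big\{\frac1{f(q(u))}-\frac1L\Big\}-2h,\qquad\frac1{f(q(u))}-\frac1L\asymp|u-u_0|^\alpha.\tag{A.9}$$

For the lower bound in (A.8), take $w=ch^{1/\alpha}$ with $c$ small, so that $G'\le-h$ on $[u_0-w,u_0+w]$. For nondecreasing $a$ and $0<x<w$, the values of $a-G$ at $u_0+x$ and $u_0-x$ differ by at least $2hx$. Therefore

$$\int_{u_0-w}^{u_0+w}(a-G)^2\ge\tfrac23h^2w^3.$$

Apply this to the minimizer in Lemma 2(i). Since $\sigma'(q)$ is bounded below near $u_0$, (A.1) gives $\Phi(\psi_c+h)\ge ch^\gamma$.

For the upper bound, take $w=Ch^{1/\alpha}$ with $C$ large. Integrating (A.9) gives $G(u_0-w)\le G(u_0)\le G(u_0+w)$. The function $G$ is nondecreasing on each side of $[u_0-w,u_0+w]$. Within a fixed neighborhood of $u_0$ this follows from (A.9). Outside it, (F2) shows that the difference quotients of $q$ are at least $1/L+c$, which exceeds $1/L+2h$.

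The function equal to $G(u_0)$ on $[u_0-w,u_0+w]$ and to $G$ elsewhere is thus admissible in (5). It differs from $G$ by at most $Chw$, and only on that interval. By (4), $\Phi(\psi_c+h)\le Ch^2w^3\le Ch^\gamma$. This proves (A.8).

Theorem 2 and (A.8) now give

$$\mathfrak R_n(\psi,t)\asymp\inf_{0<h\le\psi}\frac{t+(\varepsilon+h)_+^\gamma}h.$$

Let $h_0=\max(|\varepsilon|,\omega)$ and $V=(t+\varepsilon_+^\gamma)/h_0$, and recall that $\omega^\gamma=t$. We claim that the infimum is of order $V$.

The choice $h=\min(h_0,\psi)$ satisfies $h\asymp h_0$ and $(\varepsilon+h)_+\le2\max(\varepsilon_+,\omega)$, so the infimum is at most $CV$. Conversely, if $h\le2h_0$, the ratio is at least $V/2$. If $h>2h_0$, then $\varepsilon+h\ge h/2$, and the ratio is at least $h_0^{\gamma-1}/2\ge V/4$.

Finally, $V$ is of order $t/|\varepsilon|$, $t/\omega$ and $\varepsilon^{\gamma-1}$ in the three stated ranges, respectively. ■
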